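# On upper bounds for the difference between natural and recanting-twin path-specific effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recanting-twin path-specific effects (PSEs) are identifiable substitutes for natural PSEs under intermediate confounding. For binary outcomes, Le, Tu, Ngo and Vo (2026, Proposition 1) state an upper bound on the difference between the two, given as the minimum of two components. We show that this proposition is false as stated, even when all variables are binary, so it cannot be proved at full strength. Its derivation uses a relation between counterfactual outcomes that the causal model does not imply. When that relation is assumed, a parity argument of a few lines proves a stronger bound for both affected paths at once. Without the relation, the same argument adds an error term equal to the probability that it fails. We also show that the first component is the best generally valid bound based on the three probabilities involved. For a binary intermediate confounder, we prove an identifiable correction of the second component.

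## 1 Introduction

Mediation analysis divides the effect of an exposure among the pathways leading to the outcome (Robins and Greenland, 1992; Pearl, 2001). When the exposure affects a confounder of the mediator and the outcome, some natural PSEs are not determined by the observed distribution (Avin et al., 2005). The missing information is the joint law of the confounder's two counterfactual values (Robins and Richardson, 2010).

One response is to bound the natural effects. Miles et al. (2017) do so by linear programming when the confounder is discrete, and Levis and Bonvini (2026) obtain sharp bounds in general by optimal transport. Another response is to change the estimand. Díaz (2024) and Vo et al. (2026) replace one occurrence of the confounder by an independent draw, its recanting twin. Randomized effects of this kind can behave differently from natural ones (Miles, 2023; Yu et al., 2024), and Levis and Bonvini give an example with opposite signs.

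Le et al. (2026) ask how far apart natural and recanting-twin PSEs can be. Their Proposition 1 bounds the difference on each affected path by a function of three identifiable probabilities. We know of no other proof of that proposition and of no earlier counterexample.

This note simplifies the valid part of their argument and determines what survives without the rest. Section 2 defines the effects. Section 3.1 rewrites the claimed bound, and Section 3.2 proves a stronger one from the relation used in the original derivation. Section 3.3 shows that the claim fails without that relation, and Section 3.4 repairs it for a binary confounder. Section 4 discusses the consequences. The appendices contain complete proofs, which rely on no cited result.

## 2 Two systems of path-specific effects

Let $W$ denote baseline covariates, $A$ a binary exposure, $Z$ the intermediate confounder, $M$ the mediator and $Y\in\{0,1\}$ the outcome. In a non-parametric structural equation model with independent errors (NPSEM-IE), each of $W,A,Z,M,Y$ is a function of its predecessors in this list and of its own error, and the errors are mutually independent. Write $Z(a)$, $M(a,z)$ and $Y(a,z,m)$ for the counterfactuals, and fix exposure levels $a\ne a^*$. The two systems of effects differ only on the paths
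$$P_2:A\to Z\to Y,\qquad P_3:A\to Z\to M\to Y.$$

### 2.1 Natural effects

Put $F(z,z')=Y(a^*,z,M(a,z'))$ and
$$Y_{S_1}=F(Z(a),Z(a)),\qquad Y_{S_2}=F(Z(a^*),Z(a)),\qquad Y_{S_3}=F(Z(a^*),Z(a^*)).$$
The natural PSEs are $\psi^{ne}_{P_2}=\mathrm E(Y_{S_1}-Y_{S_2})$ and $\psi^{ne}_{P_3}=\mathrm E(Y_{S_2}-Y_{S_3})$.

### 2.2 Recanting-twin effects

Given $W$, the twin $T(b)$, for $b=0,1$, is drawn from the law of $Z(b)$ independently of the structural errors. Put
$$
\begin{aligned}
Y'_{S_1}&=F(Z(a),T(a)), & Y''_{S_2}&=F(T(a^*),Z(a)),\\
Y'_{S_2}&=F(Z(a^*),T(a)), & Y''_{S_3}&=F(T(a^*),Z(a^*)).
\end{aligned}
$$
The recanting-twin PSEs are $\psi^{rt}_{P_2}=\mathrm E(Y'_{S_1}-Y'_{S_2})$ and $\psi^{rt}_{P_3}=\mathrm E(Y''_{S_2}-Y''_{S_3})$.

## 3 Bounds for the difference between the two systems

### 3.1 A common form for the two paths

Fix a path $P_j$, with $j\in\{2,3\}$, and write $\Delta=|\psi^{ne}_{P_j}-\psi^{rt}_{P_j}|$. Define three binary variables by
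$$
(X_1,X_2,X_3)=
\begin{cases}
(Y_{S_1},\,1-Y'_{S_1},\,Y'_{S_2}) & \text{for } P_2,\\
(Y_{S_3},\,1-Y''_{S_3},\,Y''_{S_2}) & \text{for } P_3.
\end{cases}
$$
Let $p_i=\mathrm E X_i$, $s=p_1+p_2+p_3$ and $R=\max_i p_i-\min_i p_i$. Set
$$\alpha=\max\{|s-1|,|s-2|\},\qquad \beta=2-R-\max\{|p_1-p_2|,|p_3-p_2|\}.$$
Proposition 1 of Le et al. asserts that every NPSEM-IE satisfies, on both paths,
$$\Delta\le\min(\alpha,\beta).\tag{1}$$

In their notation, $(\alpha,\beta)$ is $(A,B)$ for $P_2$ and $(A_1,B_1)$ for $P_3$. Indeed, $s-1$ equals $\mathrm P(Y_{S_1}=1)-\psi^{rt}_{P_2}$ on the first path and $\mathrm P(Y_{S_3}=1)+\psi^{rt}_{P_3}$ on the second. Their $B$ and $B_1$ use the range and pairwise distances of either the $p_i$ or the $1-p_i$, and these coincide.

Their derivation treats the following relation as a consequence of the model:
$$
\begin{aligned}
Y_{S_1}=Y_{S_2}&\iff Y'_{S_1}=Y'_{S_2} &&\text{for }P_2,\\
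Y_{S_2}=Y_{S_3}&\iff Y''_{S_2}=Y''_{S_3} &&\text{for }P_3.
\end{aligned}\tag{2}
$$
On each path, (2) says that an even number of the four outcomes equal one. Le et al. also use an equivalence that pairs the same four outcomes differently, which is therefore the same condition. Let $\delta$ be the probability that (2) fails on the chosen path.

### 3.2 An upper bound by parity

**Proposition 1.** *For a binary outcome and either path,*
$$\Delta\le\min\{\alpha,\ 2(1-R)+\delta\}\le\min(\alpha,\ \beta+\delta).$$
*In particular, if (2) holds almost surely, then (1) holds, even with $\beta$ replaced by $2(1-R)$.*

The proof is in Appendix A. It shares two steps with that of Le et al. The first bounds $\Delta$ by the mean absolute individual-level discrepancy. The second shows that this discrepancy has size two with probability at most $1-R$.

They then estimate the probability that the discrepancy vanishes, in two separate ways. Parity makes both estimates unnecessary, because under (2) the discrepancy is even. Omitting them also improves the result: $2(1-R)<\beta$ whenever $p_2$ lies strictly between $p_1$ and $p_3$.

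### 3.3 Failure of the claimed bound in general settings

**A binary counterexample.** Take no covariates and let $A$ be a fair coin. Let $\epsilon_Z$ be uniform on $\{0,\dots,n-1\}$, with $n\ge2$, and for $b=0,1$ set
$$Z(b)=\mathbb 1\{\epsilon_Z=b\},\qquad M(b,z)=z,\qquad Y(b,z,m)=zm.\tag{3}$$
For $n=10$, the natural effects are $0.1$ and $-0.1$, and both recanting-twin effects are zero. On either path $(p_1,p_2,p_3)=(0.1,\,0.99,\,0.01)$, so
$$\Delta=0.1,\qquad\text{whereas}\qquad \beta=2-0.98-0.98=0.04.$$

This contradicts (1), and the faulty step is (2). When $Z(a)=1$ and $T(a)=0$, we have $Y'_{S_1}=Y'_{S_2}=0$, although $Y_{S_1}=1$ and $Y_{S_2}=0$. Neither a larger constant nor a positivity assumption rescues the claim.

**Proposition 2.** *For every $C>0$, there is an NPSEM-IE with binary $A,Z,M,Y$ in which all sixteen observed configurations have positive probability and $\Delta>C\beta$ on both paths.*

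The calculations for (3) and the proof are in Appendix B.

**Optimality of the first component.** No other formula in the same three probabilities can improve on $\alpha$.

**Proposition 3.** *Fix a path and a triple $(p_1,p_2,p_3)\in[0,1]^3$. The maximum of $\Delta$ over NPSEM-IEs with a binary outcome and this triple is $\alpha$. If the triple lies in $(0,1)^3$, then $\alpha$ remains the supremum over those models that have finitely valued variables and a strictly positive observed distribution.*

The reason is that the triple places no restriction on $\mathrm E Y_{S_2}$ (Appendix C). Thus (1) holds for all models with a given triple exactly when $\beta\ge\alpha$, that is, when its second component is redundant.

### 3.4 A corrected bound for a binary intermediate confounder

When $Z$ is binary, deleting $p_3$ from the definition of $\beta$ gives a valid bound, with no appeal to (2). Let
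$$h(W)=\mathrm E(X_1+X_2-1\mid W).$$
This is $\mathrm E(Y_{S_1}-Y'_{S_1}\mid W)$ for $P_2$ and $\mathrm E(Y_{S_3}-Y''_{S_3}\mid W)$ for $P_3$. It does not involve $Y_{S_2}$ and is identifiable under the usual positivity conditions.

**Proposition 4.** *In an NPSEM-IE with binary $Z$ and $Y$, and arbitrary $W$ and $M$, either path satisfies*
$$\Delta\le 2\,\mathrm E|h(W)|\le 2-2|p_1-p_2|.$$
*In particular, (1) holds in such a model whenever $p_3$ lies between $p_1$ and $p_2$.*

The proof, in Appendix D, compares a cross-world covariance with an identifiable variance. Yu et al. (2024) use related covariance representations for differences between natural and randomized effects. The reduction to a single unknown dependence parameter for binary $Z$ also underlies the sharp bounds of Miles et al. (2017).

## 4 Discussion

The two components of (1) have different standing. The component $\alpha$ is always valid and is optimal among bounds based on $(p_1,p_2,p_3)$. The component $\beta$ is valid under (2), where parity gives a shorter proof and a bound at least as tight. Without (2), it can understate the difference by an arbitrarily large factor. The lower bound of Le et al. and their simulations on sign and ranking do not depend on (1), so the counterexample does not affect them.

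Two limitations remain. First, $\delta$ depends on the joint law of several counterfactuals, so it should be regarded as a sensitivity parameter. Second, Proposition 3 concerns bounds that use only three probabilities. The full observed distribution can be much more informative, and Proposition 4 does not improve on the sharp bounds of Miles et al. (2017) and Levis and Bonvini (2026). Its advantage is its simple form.

## Appendix

### A Proof of Proposition 1

Let
$$D=X_1+X_2+X_3-1-Y_{S_2}\in\{-2,-1,0,1,2\}.$$
On either path, $\Delta=|\mathrm E D|$. Since $\mathrm E D=s-1-\mathrm E Y_{S_2}\in[s-2,s-1]$, we have $\Delta\le\alpha$.

The variable $D$ is a signed sum of the four outcomes in (2), so it is odd exactly when (2) fails. Hence $\mathrm P(|D|=1)=\delta$. Next, $|D|=2$ forces $X_1=X_2=X_3$. That event has probability at most $1-R$, because $\mathrm P(X_i\ne X_k)\ge|p_i-p_k|$ for all $i,k$. Therefore
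$$\Delta\le\mathrm E|D|\le2(1-R)+\delta\le\beta+\delta,$$
where the last step uses $|p_i-p_2|\le R$. ∎

### B Proof of Proposition 2

In model (3), put $t=1/n\le1/2$. Since $F(z,z')=zz'$ and $Z(0)Z(1)=0$,
$$Y_{S_1}=Z(a),\qquad Y_{S_2}=0,\qquad Y_{S_3}=Z(a^*).$$
Each of the four twin outcomes is a product of two independent Bernoulli$(t)$ variables, and so has mean $t^2$. On both paths,
$$\Delta=t,\qquad (p_1,p_2,p_3)=(t,\,1-t^2,\,t^2).$$
As $t^2\le t\le1-t^2$, we get $R=|p_3-p_2|=1-2t^2$ and $\beta=4t^2$. Thus $\Delta>C\beta$ whenever $n>4C$.

To obtain positivity, flip the outputs of the equations for $M$ and $Y$ using independent Bernoulli$(\eta)$ errors. For $0<\eta<1$, this is an NPSEM-IE in which all sixteen configurations have positive probability. Every counterfactual mean is a polynomial in $\eta$, so $\Delta$ and $\beta$ are continuous in $\eta$. Both strict inequalities therefore persist for small $\eta>0$. ∎

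### C Proof of Proposition 3

Take no covariates and let $A$ be a fair coin. For $b,c\in\{0,1\}$, write
$$\nu_{bc}=\mathrm E F(Z(b),Z(c)),\qquad \tau_{bc}=\mathrm E F(Z(b),T(c))=\mathrm E F(T(b),Z(c)).$$
Then $\mathrm E Y_{S_2}=\nu_{a^*a}$. The triple is $(\nu_{aa},1-\tau_{aa},\tau_{a^*a})$ for $P_2$ and $(\nu_{a^*a^*},1-\tau_{a^*a^*},\tau_{a^*a})$ for $P_3$.

It suffices to show that the eight means $(\nu,\tau)$ can be prescribed freely. We can then hold the triple fixed and vary $x=\nu_{a^*a}$. The difference $\Delta=|s-1-x|$ has maximum $\alpha$ over $x\in[0,1]$ and supremum $\alpha$ over $x\in(0,1)$.

*Arbitrary means.* Choose $\theta=(d_{bc},o_{bc})_{b,c}\in[0,1]^8$, and let $K$ and $\epsilon_Y$ be independent and uniform on $[0,1]$. Set
$$Z(b)=(b,K),\qquad M(b,z)=z,\qquad Y(b,z,m)=\mathbb 1\{\epsilon_Y\le g(z,m)\},$$
where
$$g\big((b,k),(c,l)\big)=\begin{cases}d_{bc}&\text{if }k=l,\\ o_{bc}&\text{if }k\ne l.\end{cases}$$
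The variables $Z(0)$ and $Z(1)$ share the label $K$, whereas a twin almost surely has a different label. Hence $(\nu,\tau)=\theta$.

*Finite models with positivity.* Now let $K$ be uniform on $\{1,\dots,n\}$. Modify the equations for $Z$ and $M$ so that each, independently and with probability $1/n$, replaces its output by a uniform element of $\{0,1\}\times\{1,\dots,n\}$.

Each of the eight means is a weighted average of the eight entries of $\theta$. Thus $(\nu,\tau)=L_n\theta$ for a stochastic matrix $L_n$ that does not depend on $\theta$. With probability at least $1-4/n$, no replacement occurs in $Z$, $M$ or the relevant twin, and the twin's label differs from $K$. Every diagonal entry of $L_n$ is therefore at least $1-4/n$, and $L_n$ tends to the identity.

Given a target $\mu\in(0,1)^8$, for large $n$ the vector $\theta=L_n^{-1}\mu$ exists and lies in $(0,1)^8$. The resulting model has means $\mu$ and gives positive probability to every value of $(A,Z,M,Y)$. ∎

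### D Proof of Proposition 4

Since $z$ and $z'$ are binary, we can write
$$\mathrm E\{F(z,z')\mid W\}=c_0+c_1z+c_2z'+\gamma zz',$$
with coefficients depending on $W$. Given $W$, the random function $F$ depends only on the errors of $M$ and $Y$. It is therefore conditionally independent of $Z(0)$, $Z(1)$ and the twins.

Let $(U,V)=(Z(a),Z(a^*))$ for $P_2$ and $(U,V)=(Z(a^*),Z(a))$ for $P_3$. Given $W$, replacing one argument of $F$ by its twin preserves the means of the linear terms and turns the mean of the product into the product of the means. Hence
$$h(W)=\gamma\operatorname{Var}(U\mid W),\qquad \mathrm E(Y_{S_2}-X_3\mid W)=\gamma\operatorname{Cov}(U,V\mid W).$$
For binary $U$,
$$\operatorname{Cov}(U,V\mid W)=\operatorname{Var}(U\mid W)\,\{\mathrm E(V\mid U=1,W)-\mathrm E(V\mid U=0,W)\},$$
with the right side read as zero when the variance vanishes. The factor in braces lies in $[-1,1]$. With $D$ as in Appendix A, it follows that
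$$|\mathrm E(D\mid W)|=|h(W)-\gamma\operatorname{Cov}(U,V\mid W)|\le2|h(W)|.$$
Taking expectations gives
$$\Delta\le2\,\mathrm E|h(W)|\le2\,\mathrm E|X_1+X_2-1|=2\,\mathrm P(X_1=X_2)\le2-2|p_1-p_2|.$$
If $p_3$ lies between $p_1$ and $p_2$, the last expression equals $\beta$. Together with $\Delta\le\alpha$, this gives (1). ∎
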